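# Local Minima of First-Order Takagi-Sugeno Pi-Sigma Networks Can All Be Poor, Whatever the Number of Rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for gradient learning of the first-order Takagi-Sugeno Pi-Sigma network assume bounded weights and aim at a local minimum. For two families of elementary targets we prove that this outcome is incompatible with accurate learning, for every number of rules. First, for one input, any input distribution with finite moments, and a class of targets containing $e^x$, $1/x$, $\log x$ and $\sqrt x$, every local minimum with nonzero error is the regression line. For a polynomial of degree $d$, such a minimum uses at most $\lfloor d/2\rfloor$ distinct Gaussians, and this is sharp. Second, for any number of standard Gaussian inputs and a generic quadratic target orthogonal to the affine functions, all stationary points of the expected error lie above an explicit level independent of the number of rules, although enough rules give infimum zero. Below that level, the gradient can tend to zero only if both the weights and the curvature tend to infinity.

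**Keywords** first-order Takagi-Sugeno system; Pi-Sigma network; local minimum; bounded weights; Pohozaev identity.

**MR(2020) Subject Classification** 68T07; 93C42; 41A30

## 1. Introduction

A Takagi-Sugeno (T-S) system [1] with product inference can be written as a Pi-Sigma network [2] and trained by gradient descent. Following the zero-order analysis in [3], Liu, Yang, Yang and Wu [4] studied the first-order network with trainable centers and reciprocal widths. They showed that the error decreases and its gradient tends to zero, provided that the weights stay bounded and the learning rate is small in terms of that bound. They describe the outcome as convergence to a local minimum. This leaves open whether the hypothesis holds on successful runs, and how good the minimum is. Since the network is a universal approximator, one expects good minima to appear as rules are added.

For ordinary feedforward networks, two kinds of obstruction are known. The first is that *some* local minima can be poor at every width [5, 6]. The second is that the infimum need not be attained [7, 8]. The result closest to ours is due to Kranz, Gallon, Dereich and Jentzen [9]. For a nonlinear polynomial target and a sufficiently large fixed architecture and data set, they show that gradient flow diverges once its error is below some $\varepsilon>0$. Their $\varepsilon$ is not explicit and depends on the architecture, so it leaves room for stationary points whose errors tend to zero as the network grows.

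We show that, for the network of [4], *all* local minima can be poor, uniformly in its size. Theorem 4.1 treats one input and an arbitrary training set or input distribution with finite moments. It bounds the number of Gaussians in a non-interpolating local minimum by half of an oscillation index of the target. When the index is at most one, only linear regression remains. Theorem 4.2 treats any number of standard Gaussian inputs and generic quadratic targets orthogonal to the affine functions. It gives an explicit error floor for every stationary point. It also shows that assuming bounded curvature instead of bounded weights does not lower this floor.

The proofs build on classical ideas. Counting zeros of a Gaussian sum by deconvolving its narrowest term is the method of Kalai, Moitra and Valiant [10]; see [11] for a recent use. Comparing such a count with the sign changes forced by orthogonality is standard in nonlinear approximation [12]. Theorem 4.2 rests on a scaling identity in the spirit of Pohozaev [13].

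Section 2 describes the network and Section 3 the learning algorithm. The theorems are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. First-order Takagi-Sugeno system and its error function

### 2.1. The Pi-Sigma network

There are $m$ inputs and $n\ge1$ rules. The firing strength and consequent of rule $i$, and the network output, are

$$h_i(\mathbf x)=\exp\Big(-\sum_{l=1}^m b_{li}^2(x_l-a_{li})^2\Big),\qquad y_i(\mathbf x)=p_{0i}+\sum_{l=1}^m p_{li}x_l,\qquad f=\sum_{i=1}^n h_iy_i. \tag{1}$$

The vector $\mathbf W\in\mathbb R^{n(3m+1)}$ collects all $p_{li}$, $a_{li}$ and $b_{li}$. We call rule $i$ *flat* if $b_{li}=0$ for every $l$, so that $h_i\equiv1$. When $m=1$, every other $h_i$ is called a *Gaussian*, and $p_{1i}$ is the *slope* of the rule. We write $\mathcal P_d$ for the polynomials of degree at most $d$.

### 2.2. The error function

Let $\mu$ be a finite measure on $\mathbb R^m$ with finite moments, and let $g\in L^2(\mu)$ be the target. Inner products and norms of functions are those of $L^2(\mu)$. Put

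$$R=f-g,\qquad E(\mathbf W)=\tfrac12\|R\|^2. \tag{2}$$

A training set $\{\mathbf x^j,O^j\}_{j=1}^J$ with distinct inputs corresponds to $\mu=\sum_j\delta_{\mathbf x^j}$ and $g(\mathbf x^j)=O^j$. Then (2) is the error function of [4]. If $\mu$ is the distribution of the inputs, (2) is the expected error.

## 3. Gradient-based learning algorithm

The algorithm of [4] is

$$\mathbf W^{k+1}=\mathbf W^k-\eta\nabla E(\mathbf W^k),\qquad k=0,1,2,\dots, \tag{3}$$

with a constant rate $\eta>0$. Its analysis uses the following hypothesis.

**(A)** The sequence $\{\mathbf W^k\}$ is bounded.

If (A) holds and $\nabla E(\mathbf W^k)\to0$, then the sequence has accumulation points and all of them are stationary. We therefore study stationary points.

Let $T(\mathbf W)$ be the span of the partial derivatives of $f$ with respect to the weights. By (1), it is spanned by

$$h_i\mathcal P_1,\qquad b_{li}^2(x_l-a_{li})h_iy_i,\qquad b_{li}(x_l-a_{li})^2h_iy_i. \tag{4}$$

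The point $\mathbf W$ is stationary exactly when $R\perp T(\mathbf W)$.

## 4. Main theorems

Let $\mathcal E_d$ be the set of finite sums $\sum_jc_je^{\theta_jx}$, with real exponents $\theta_1<\theta_2<\cdots$, whose coefficient sequence has at most $d$ sign changes.

**Definition 4.1** *A function has index at most $d$ on $K\subset\mathbb R$ if it is the pointwise limit on $K$ of a sequence in $\mathcal E_d$.*

A polynomial $q$ of degree $d$ has index at most $d$, since it is the limit of $q((e^{\varepsilon x}-1)/\varepsilon)$. Laplace transforms of positive measures, such as $e^x$, $\cosh x$ and $1/x$ for $x>0$, have index $0$. On $(0,\infty)$ the functions

$$\log x=\int_0^\infty\frac{e^{-t}-e^{-tx}}{t}\,dt,\qquad \sqrt x=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-tx}}{t^{3/2}}\,dt$$

have index at most $1$, as their Riemann sums show.

**Theorem 4.1** *Let $m=1$, let $\mu$ be concentrated on $K$, and let $g$ have index at most $d$ on $K$. Let $n$ be arbitrary and $E(\mathbf W)>0$.*

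(i) *If $\mathbf W$ is stationary, at most $\lfloor d/2\rfloor$ distinct Gaussians occur in rules with nonzero slope. If moreover $d=0$, some rule is flat.*

(ii) *If $\mathbf W$ is a local minimum, at most $\lfloor d/2\rfloor$ distinct Gaussians occur in rules with nonzero consequent.*

(iii) *If $\mathbf W$ is a local minimum and $d\le1$, then $f$ is a least-squares line for $g$.*

(iv) *For each $d\ge2$, the bound in (ii) is attained for some polynomial target of degree at most $d$ and some finitely supported $\mu$.*

**Remark 4.1** These minima can be far from optimal. On a compact interval, each function in $e^{\theta x}\mathcal P_1$ is a uniform limit of single rules. Taking divided differences in $\theta$, with $n$ nodes used at most twice each, shows that $n$ rules approximate every element of $\mathcal P_{2n-1}$. Hence $\inf E$ decays exponentially in $n$ if $g$ is analytic on a compact interval carrying $\mu$.

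**Remark 4.2** Statement (iii) covers an open set of outputs for any distinct inputs $x^1,\dots,x^J$. Indeed, a $J\times J$ matrix $(e^{\theta_kx^j})$ with distinct $\theta_k$ is nonsingular, so the positive combinations of its columns fill an open cone. The condition $E>0$ is also mild. For the targets $e^x$, $\cosh x$, $1/x$, $\log x$ and $\sqrt x$ on the domains above, it holds at every $\mathbf W$ once $J>2n+3$; see Remark 5.1.

The second theorem allows several inputs and covers all stationary points. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. For a symmetric matrix $A$ with least singular value $\sigma_{\min}(A)$, put

$$\alpha=\min\Big\{\sigma_{\min}(A),\ \max_l|A_{ll}|\Big\}.$$

Then $\alpha>0$ for almost every $A$, and for every definite $A$.

**Theorem 4.2** *Let $\mu=\gamma$, let $g$ be a polynomial of degree two, and let $m$ and $n$ be arbitrary.*

(i) *If $n\ge m+1$, then $\inf E=0$.*

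(ii) *At every stationary point with a flat rule, $f$ is the least-squares affine approximation of $g$.*

(iii) *If $g=\mathbf x^TA\mathbf x-\operatorname{tr}A$ with $\alpha>0$, then every stationary point satisfies*

$$E(\mathbf W)\ge\alpha^2/106. \tag{5}$$

(iv) *For $g$ as in (iii), let $\{\mathbf W^k\}$ be any sequence with $\nabla E(\mathbf W^k)\to0$ and $\limsup_kE(\mathbf W^k)<\alpha^2/106$. Then $\|\mathbf W^k\|\to\infty$, and the largest eigenvalue of $\nabla^2E(\mathbf W^k)$ tends to infinity.*

Thus, in the setting of (iii), a run of (3) that satisfies (A), has monotone error and has vanishing gradient never goes below $\alpha^2/106$. This holds for all initial weights, learning rates and numbers of rules. By (iv), a monotone run that goes lower, with gradient tending to zero, eventually violates the stability condition $\lambda_{\max}(\nabla^2E)\le2/\eta$, however small $\eta$ is.

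**Remark 4.3** The floor is visible on large samples. Take $g$ as in (iii), fix $n$, $C_0$ and $\varepsilon<\alpha^2/106$, and draw $J$ inputs independently from $\gamma$. The averaged training error and its gradient converge almost surely to $E$ and $\nabla E$, uniformly on $\|\mathbf W\|\le C_0$. So for all large $J$, this ball contains no stationary point with averaged error at most $\varepsilon$.

## 5. Proofs of the theorems

### 5.1. One input

Let $S_K(\phi)$ be the supremum of the $s$ for which there are points $x_0<\dots<x_s$ in $K$ with $\phi(x_{j-1})\phi(x_j)<0$ for all $j$. Write $S=S_{\mathbb R}$. An upper bound on $S_K$ passes to pointwise limits.

Let $P_t$ be convolution with the centered normal density of variance $t>0$. We use two forms of Laguerre's rule of signs [14].

**(L1)** A nonzero element of $\mathcal E_d$ has at most $d$ real zeros.

**(L2)** Let $\sigma\ne0$ be a signed measure of at most exponential growth. Suppose that it has at most $s$ sign changes, meaning that $\mathbb R$ splits into $s+1$ intervals on each of which $\sigma$ has one sign. Then $P_t\sigma$ has at most $s$ real zeros.

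**Lemma 5.1** *Let $G_1,\dots,G_k$ be Gaussians, and let $q_i\in\mathcal P_{2\kappa_i-1}$ with integers $\kappa_i\ge1$. Let $\phi$ belong to $\mathcal E_d$, to $\mathcal P_d$, or to $G_0\mathcal P_d$, where $G_0$ is a Gaussian at least as wide as every $G_i$. Then*

$$F=\phi+\sum_{i=1}^kq_iG_i$$

*vanishes identically or has at most $d+2\sum_i\kappa_i$ real zeros.*

**Proof** For a Gaussian $G$, the space $G\mathcal P_j$ is spanned by $G,G',\dots,G^{(j)}$. If $t$ is less than the variance of $G$, it follows that $G\mathcal P_j=P_t(\widetilde G\mathcal P_j)$, where $\widetilde G$ has the same center and variance smaller by $t$. Also, $P_t$ maps $\mathcal P_d$ onto itself. It maps $\mathcal E_d$ onto itself because $P_te^{\theta x}=e^{t\theta^2/2}e^{\theta x}$.

We first prove $S(F)\le d+2\sum_i\kappa_i$ by induction on $k$. For $k=0$ this follows from (L1) or from the degree.

Let $k\ge1$. By passing to a limit, we may assume that all variances are distinct, that $G_0$ remains the widest if present, and that $G_k$ has the smallest variance $v$. Let $a$ be its center. Then

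$$F-q_kG_k=P_v\Psi,$$

where $\Psi$ has the same form with $k-1$ in place of $k$.

Replacing derivatives of $G_k$ by difference quotients, we write $q_kG_k=\lim_{\varepsilon\to0}P_v\sigma_\varepsilon$. Here $\sigma_\varepsilon$ has at most $2\kappa_k$ atoms, all in $(a-\varepsilon,a+\varepsilon)$. Inserting two adjacent terms into a sequence adds at most two sign changes. Therefore the measure

$$\tau_\varepsilon=\sigma_\varepsilon+\mathbf 1_{\{|x-a|\ge\varepsilon\}}\Psi\,dx$$

has at most $S(\Psi)+2\kappa_k$ sign changes. Since $P_v\tau_\varepsilon\to F$ pointwise, (L2) gives $S(F)\le S(\Psi)+2\kappa_k$. This completes the induction.

Finally, $F=P_t\widetilde F$ for a small $t$ and some $\widetilde F$ of the same form. Applying (L2) to $\widetilde F\,dx$ turns the bound on sign changes into a bound on zeros. □

An $N$-dimensional space of continuous functions is a *Haar space* if its nonzero elements have at most $N-1$ real zeros. Polynomial multiples of distinct Gaussians, and of $1$, are linearly independent, as their growth at $+\infty$ shows. So Lemma 5.1 implies that

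$$G_0\mathcal P_j+\sum_{i\ge1}G_i\mathcal P_{2\kappa_i-1}\quad\text{is a Haar space} \tag{6}$$

whenever the $G_i$ are distinct and $G_0$ is either $1$ or a Gaussian of maximal width among them.

**Lemma 5.2** *If $\|R\|>0$ and $R$ is orthogonal to an $N$-dimensional Haar space, then $S_K(R)\ge N$.*

**Proof** Let $\psi_1,\dots,\psi_N$ be a basis and put $\nu=|R|\mu$. The measure $\nu$ is not carried by $N$ points. Otherwise an element of the space would interpolate $\operatorname{sgn}R$ at those points and would not be orthogonal to $R$.

Suppose that $S_K(R)<N$. After subdividing if necessary, $\mathbb R$ splits into exactly $N$ consecutive intervals $I_j$ of positive $\nu$-measure, on each of which $R$ has one sign $\nu$-almost everywhere. Orthogonality makes the matrix $(\int_{I_j}\psi_i\,d\nu)$ singular. But its determinant equals

$$\int_{I_1\times\dots\times I_N}\det\big(\psi_i(x_j)\big)\,d\nu(x_1)\cdots d\nu(x_N).$$

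The integrand never vanishes on the connected set $x_1<\dots<x_N$, so the integral is nonzero. This is a contradiction. □

**Proof of Theorem 4.1 (i)** Let $G_1,\dots,G_k$ be the distinct Gaussians of the network. Put $\chi=1$ if some rule is flat, and $\chi=0$ otherwise.

The flat rules sum to an affine function $y$, which is a limit of sums $c+c'e^{\varepsilon x}$. Given an element of $\mathcal E_d$, choose $\varepsilon$ so small that none of its exponents lies in $(0,\varepsilon]$. Adding $c+c'e^{\varepsilon x}$ then creates at most two further sign changes among its coefficients. Thus $y-g$ has index at most $d+2\chi$, and Lemma 5.1 gives

$$S_K(R)\le d+2k+2\chi. \tag{7}$$

This holds at every $\mathbf W$.

Now let $\mathbf W$ be stationary. By (4), $R\perp G_i\mathcal P_1$ for every $i$, and $R\perp\mathcal P_1$ if $\chi=1$. Call $G_i$ *full* if $R\perp G_i\mathcal P_3$, and let $k_*$ be the number of full Gaussians. By (6) and Lemma 5.2,

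$$S_K(R)\ge2k+2k_*+2\chi. \tag{8}$$

Comparing (7) and (8) yields

$$k_*\le d/2. \tag{9}$$

If a rule with Gaussian $G_i$ has nonzero slope, its functions (4) span $G_i\mathcal P_3$, so $G_i$ is full. This proves the first assertion.

Suppose next that $d=0$ and $\chi=0$. If all consequents vanish, then $R=-g$ has no sign change, contrary to (8). Otherwise, let $k'\ge1$ be the number of distinct Gaussians in rules with nonzero consequent. Omitting the other rules from (7) gives $S_K(R)\le2k'$.

By (4), $R\perp G\mathcal P_2$ for each of these $k'$ Gaussians. Use $\mathcal P_2$ for a widest one and $\mathcal P_1$ for the others. By (6), this gives a Haar space of dimension $2k'+1$ orthogonal to $R$, which contradicts Lemma 5.2. □

**Proof of Theorem 4.1 (ii)** By (9), it suffices to show that $G=e^{-b^2(x-a)^2}$ is full when it occurs with a constant consequent $c\ne0$. We already have $R\perp G\mathcal P_2$ from (4). For $t^2<2b^2$, the function

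$$\rho_t(x)=c(1-tx)\,e^{tx+t^2x^2/2}\,G(x)$$

is again a single rule, and its weights tend to those of $cG$ as $t\to0$. Since $\frac{d}{ds}\big[(1-s)e^{s+s^2/2}\big]=-s^2e^{s+s^2/2}$, we have

$$\rho_t=cG-\tfrac c3\,t^3x^3G+O(t^4)$$

uniformly on $\mathbb R$. Replacing $cG$ by $\rho_t$ changes $E$ by $-\frac c3t^3\langle R,x^3G\rangle+O(t^4)$. At a local minimum the cubic coefficient must vanish, so $G$ is full. □

**Proof of Theorem 4.1 (iii)** By (ii), only flat rules contribute, so $f$ is affine. If no rule were flat, we would have $f=0$ and $S_K(R)=S_K(g)\le1$, contrary to (8). Hence some rule is flat, and $R\perp\mathcal P_1$. These are the normal equations of the least-squares line. □

**Proof of Theorem 4.1 (iv)** Put $k=\lfloor d/2\rfloor$. The even parabola $q$ that agrees with $e^{-t^2}$ at $t=\pm1,\pm2$ crosses it transversally there. So for a small $\delta\ne0$, the rule $\rho(t)=(1+\delta t)e^{-t^2}$ meets $q$ at four points $t_1,\dots,t_4$. Let

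$$g(x)=L^{2-2k}\prod_{i=1}^kq(x-iL).$$

As $L\to\infty$, we have $g(iL+t)\to c_iq(t)$ with constants $c_i\ne0$.

Take $k$ rules and write the $i$-th in the variable $t=x-iL$, with weights near those of $c_i\rho$. The $4k$ equations $f(iL+t_j)=g(iL+t_j)$ converge in $C^1$ to a decoupled system solved by the rules $c_i\rho$. Its Jacobian is nonsingular, because the functions (4) of each rule span $e^{-t^2}\mathcal P_3$.

For large $L$ the equations therefore have a locally unique solution. It is a nondegenerate minimum of the error on these $4k$ points. Add a further point at which $f\ne g$, with a small mass. The minimum persists, with $k$ distinct Gaussians and nonzero consequents. Its error is positive by local uniqueness. □

**Remark 5.1** Let $g$ be analytic with index at most $d$ on an open interval, and suppose that $f\not\equiv g$ there. If $f-g$ has $Z$ zeros, then one of $f-g\pm\varepsilon$ has at least $Z$ sign changes for small $\varepsilon$. So (7) gives $Z\le d+2n+2$. Network outputs are entire and grow at most linearly on $\mathbb R$, so none equals a target listed in Remark 4.2. This proves the claim made there.

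### 5.2. Several Gaussian inputs

Write $\partial_l=\partial/\partial x_l$, and let $\mathcal N=\sum_l(x_l\partial_l-\partial_l^2)$ be the Ornstein-Uhlenbeck operator. Expand $R=\sum_{j\ge0}R_j$ into its orthogonal Hermite components of degree $j$, and put $r_j=\|R_j\|$. We use the standard facts that $\mathcal NR_j=jR_j$, and that for a unit vector $\mathbf e$ the derivative $\partial_{\mathbf e}R_j$ has Hermite degree $j-1$ and norm at most $\sqrt j\,r_j$. All derivatives of $R$ have polynomial growth, so the expansions below converge.

**Lemma 5.3** *For every $\mathbf W$ and every $l$, the functions $f$, $\partial_lf$, $x_l\partial_lf$ and $\partial_l^2f$ belong to $T(\mathbf W)$.*

**Proof** Consider one rule $\rho=hy$, and put $u=-2b_l^2(x_l-a_l)$. By (4), $T(\mathbf W)$ contains $h\mathcal P_1$, $u\rho$, $x_lu\rho$ and $u^2\rho$. This is also true if $b_l=0$, since then $u=0$. Now use

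$$\partial_l\rho=p_lh+u\rho,\qquad \partial_l^2\rho=2p_luh+(u^2-2b_l^2)\rho,$$

and sum over the rules. □

**Proof of Theorem 4.2 (i)** Let $h^{(t)}=\exp(-t^4(x_l-1/t)^2)$. As $t\to0$,

$$\frac{e^{t^2}h^{(t)}-1}{2t^3}\to x_l,$$

with a dominating function of exponential growth. So for each affine $y$, one rule and one flat rule approximate $x_ly$ in $L^2(\gamma)$. A quadratic is a constant plus $m$ such products, and the flat rules can be merged into one. □

**Proof of Theorem 4.2 (ii)** At a stationary point, Lemma 5.3 gives $\langle R,(\mathcal N-2)f\rangle=0$. Substituting $f=R+g$, we obtain

$$\sum_{j\ge0}(j-2)r_j^2=-\langle R,(\mathcal N-2)g\rangle. \tag{10}$$

A flat rule gives $R\perp\mathcal P_1$, that is, $r_0=r_1=0$. Since $(\mathcal N-2)g$ is affine, the right side of (10) vanishes. Hence $r_j=0$ for all $j\ge3$, and $f$ is a polynomial. It grows at most linearly, so it is affine. Together with $R\perp\mathcal P_1$, this proves the statement. □

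**Proof of Theorem 4.2 (iii)** Here $\mathcal Ng=2g$, so (10) becomes

$$Y^2:=\sum_{j\ge3}(j-2)r_j^2=2r_0^2+r_1^2. \tag{11}$$

We bound $r_1$ and $r_0$ by multiples of $Y\|R\|$.

Write $R_1=\mathbf v\cdot\mathbf x$, so that $r_1=\|\mathbf v\|$. Lemma 5.3 gives $\langle R,\partial_{\mathbf e}f\rangle=0$, which reads $2\mathbf e^TA\mathbf v=-\langle R,\partial_{\mathbf e}R\rangle$. Using $r_1\le Y$, the inequality $j\le3(j-2)$ for $j\ge3$, and the Cauchy-Schwarz inequality, we get

$$2|\mathbf e^TA\mathbf v|\le r_1(r_0+\sqrt2\,r_2)+\sum_{j\ge3}\sqrt j\,r_{j-1}r_j\le2\sqrt3\,Y\|R\|.$$

Maximizing over $\mathbf e$ gives

$$\alpha r_1\le\sqrt3\,Y\|R\|. \tag{12}$$

In the same way, $\langle R,\partial_l^2f\rangle=0$ gives

$$2|A_{ll}|\,r_0\le\sqrt2\,r_0r_2+\sqrt6\,r_1r_3+\sqrt{12}\,r_2r_4+\sum_{j\ge5}\sqrt{j(j-1)}\,r_{j-2}r_j.$$

By (11), the first three terms total at most $(1+2\sqrt6)Y\|R\|$. For $j\ge5$ we have $j(j-1)\le\frac{20}3(j-2)(j-4)$, so the last sum is at most $\sqrt{20/3}\,Y^2$. Also $Y\le\sqrt2\|R\|$ by (11). Since $1+2\sqrt6+\sqrt{40/3}<10$, it follows that

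$$\alpha r_0\le5Y\|R\|. \tag{13}$$

Inserting (12) and (13) into (11) yields

$$\alpha^2Y^2\le53\,Y^2\|R\|^2.$$

If $Y>0$, this is (5). If $Y=0$, then $f=g+R_2$ has pure Hermite degree two and at most linear growth. Thus $f=0$ and $E=\frac12\|g\|^2=\operatorname{tr}A^2\ge\alpha^2$. □

**Remark 5.2** This proof uses only Lemma 5.3 and linear growth. Both hold for networks $c_0+\sum_ic_i\operatorname{erf}(\mathbf w_i\cdot\mathbf x+\beta_i)$, because $\operatorname{erf}''(z)=-2z\operatorname{erf}'(z)$. So (5) also holds at every width for these networks, which belong to the class studied in [9].

Statement (iv) needs a compactness lemma.

**Lemma 5.4** *Let $\mu=\gamma$ and $g\in L^2(\gamma)$. Suppose that $E(\mathbf W^k)$ is bounded, $\nabla E(\mathbf W^k)\to0$, and the diagonal entries of $\nabla^2E(\mathbf W^k)$ are bounded above. Then some network with at most $n$ rules, possibly the empty network with output $0$, has a stationary point whose error is at most $\liminf_kE(\mathbf W^k)$.*

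**Proof** Pass to a subsequence realizing the lower limit. We take further subsequences freely and omit the index $k$. The letters $c$ and $C$ denote positive constants independent of $k$.

Fix a rule $\rho=hy$. The measure $h^2\gamma$, once normalized, is a product Gaussian measure $\gamma_h$. Under it,

$$x_l-a_l=\sqrt{v_l}\,\xi_l-a_lv_l,\qquad v_l=(1+4b_l^2)^{-1},$$

with independent standard normal $\xi_l$. By compactness of unit spheres in spaces of polynomials in $\xi$,

$$c\,\|Q\|_{L^2(\gamma_h)}\|\rho\|\le\|Q\rho\|\le C\,\|Q\|_{L^2(\gamma_h)}\|\rho\|,\qquad Q\in\mathcal P_4. \tag{14}$$

Put $z_l=b_l^2(x_l-a_l)^2$, and let $w_l=b_l^2(v_l+a_l^2v_l^2)$ be its $\gamma_h$-mean. Note that $0\le z_l\le w_l(1+\xi_l^2)$. Differentiation gives

$$b_l\frac{\partial E}{\partial b_l}=-2\langle R,z_l\rho\rangle,\qquad b_l^2\frac{\partial^2E}{\partial b_l^2}=4\|z_l\rho\|^2+\langle R,(4z_l^2-2z_l)\rho\rangle, \tag{15}$$

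$$\frac{\partial^2E}{\partial a_l^2}=b_l^2\Big(4\|b_l(x_l-a_l)\rho\|^2+\langle R,(4z_l-2)\rho\rangle\Big). \tag{16}$$

Let $Z$ be the set of $l$ with $b_l\to0$. We may assume that $|b_l|\ge c$ for $l\notin Z$.

*Step 1: the coordinates in $Z$.* For $l\in Z$, (15) gives

$$\langle R,z_l\rho\rangle\to0,\qquad \|z_l\rho\|^2+\langle R,z_l^2\rho\rangle\le o(1). \tag{17}$$

Suppose that $w_l\ge c$ for some $l\in Z$. Then $|a_l|\to\infty$, so the polynomial $z_l/w_l$ in $\xi_l$ tends to $1$. Consequently,

$$\langle R,z_l^2\rho\rangle=w_l\langle R,z_l\rho\rangle+o(w_l^2\|\rho\|).$$

Dividing (17) by $w_l^2$ and using (14) shows that $\|\rho\|\to0$. We discard such rules.

For every remaining rule, $w_l\to0$ for all $l\in Z$. Then (14) and (17) give

$$c(w_l\|\rho\|)^2\le Cw_l(w_l\|\rho\|)+o(1),$$

so $w_l\|\rho\|\to0$. Put $\zeta=\sum_{l\in Z}z_l$. Setting $b_l=0$ for $l\in Z$ replaces $\rho$ by $e^\zeta\rho$. Since $e^\zeta$ is eventually bounded in $L^4(\gamma_h)$, Hölder's inequality gives

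$$\|e^\zeta\rho-\rho\|\le\|\zeta e^\zeta\rho\|\le C\sum_{l\in Z}w_l\|\rho\|\to0. \tag{18}$$

Also $\zeta\to0$ pointwise.

*Step 2: rules with a coordinate $l\notin Z$.* For this coordinate, $w_l\ge b_l^2v_l\ge c$. By (14) and (16),

$$c\,w_l\|\rho\|^2\le C+C(w_l+1)\|\rho\|,$$

so $\|\rho\|$ is bounded.

Suppose that $|b_l|\to\infty$ or $|a_l|\to\infty$ for some $l\notin Z$. For fixed $M$, the slab $B=\{|\xi_l|\le M\}$ has width $2M\sqrt{v_l}$ and center $a_l(1-v_l)$, so $\gamma(B)\to0$. On its complement, (14) gives $\|\rho\mathbf 1_{B^c}\|\le C/M$. Hence $\rho\to0$ weakly, and we discard the rule.

Otherwise $(a_l,b_l)$ converges for every $l\notin Z$. Then $h$ converges pointwise and boundedly to a positive limit, so the coefficients of $y$ are bounded and may be assumed to converge. Thus $\rho$ converges strongly to a rule with $a_l=b_l=0$ for $l\in Z$.

*Step 3: passage to the limit.* The rules still untreated have $Z=\{1,\dots,m\}$. For them $h\to1$, and $\|\rho-y\|\to0$ by (18). The sum of their consequents is bounded, because $f$ and all other rules are bounded. If there are such rules, represent the limit of this sum by one flat rule.

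We now have a network with at most $n$ rules whose output $f'$ is the weak limit of $f$. By dominated convergence, every nonzero partial derivative of $f'$ with respect to its weights is a strong limit of partial derivatives of $f$. Since $R\to f'-g$ weakly and $\nabla E\to0$, the limit network is stationary. Weak lower semicontinuity of the norm gives the bound on its error. □

**Proof of Theorem 4.2 (iv)** Suppose that the largest Hessian eigenvalue is bounded above along a subsequence. Then Lemma 5.4 gives a stationary network with error below $\alpha^2/106$. This contradicts (iii), or, for the empty network, the inequality $\frac12\|g\|^2\ge\alpha^2$. So the largest eigenvalue tends to infinity. The Hessian is continuous, and therefore $\|\mathbf W^k\|\to\infty$ as well. □

## 6. Conclusion

For first-order T-S Pi-Sigma networks, convergence to a local minimum can exclude accurate learning, and adding rules need not help. With one input and a target of index at most one, the only non-interpolating local minima are regression lines. With standard Gaussian inputs and the quadratic targets of Theorem 4.2 (iii), every stationary point of the expected error lies above an explicit level that does not depend on the number of rules. Below that level, neither bounded weights nor bounded curvature is compatible with a vanishing gradient.

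These results do not contradict the conditional theorem of [4], and they do not prevent a run with diverging weights from reducing the error. Two questions remain open. Theorem 4.1 does not bound the error at stationary points that are not minima, although it forces the slopes to vanish on all but $\lfloor d/2\rfloor$ of their Gaussians. We also do not know whether the floor of Theorem 4.2 extends to all nonlinear polynomials or to other input distributions.

## References

[1] T. TAKAGI, M. SUGENO. *Fuzzy identification of systems and its applications to modeling and control.* IEEE Trans. Syst. Man Cybern., 1985, **15**(1): 116–132.

[2] Yaochu JIN, Jingping JIANG, Jing ZHU. *Neural network based fuzzy identification and its application to modeling and control of complex systems.* IEEE Trans. Syst. Man Cybern., 1995, **25**(6): 990–997.

[3] Wei WU, Long LI, Jie YANG, et al. *A modified gradient-based neuro-fuzzy learning algorithm and its convergence.* Inform. Sci., 2010, **180**(9): 1630–1642.

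[4] Yan LIU, Jie YANG, Dakun YANG, Wei WU. *A modified gradient-based neuro-fuzzy learning algorithm for Pi-Sigma network based on first-order Takagi-Sugeno system.* J. Math. Res. Appl., 2014, **34**(1): 114–126.

[5] Tian DING, Dawei LI, Ruoyu SUN. *Sub-optimal local minima exist for neural networks with almost all non-linear activations.* arXiv:1911.01413.

[6] C. CHRISTOF, J. KOWALCZYK. *On the omnipresence of spurious local minima in certain neural network training problems.* arXiv:2202.12262.

[7] P. PETERSEN, M. RASLAN, F. VOIGTLAENDER. *Topological properties of the set of functions generated by neural networks of fixed size.* arXiv:1806.08459.

[8] L.-H. LIM, M. MICHAŁEK, Yang QI. *Best k-layer neural network approximations.* arXiv:1907.01507.

[9] J. KRANZ, D. GALLON, S. DEREICH, A. JENTZEN. *SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures.* NeurIPS, 2025; arXiv:2505.09572.

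[10] A. T. KALAI, A. MOITRA, G. VALIANT. *Efficiently learning mixtures of two Gaussians.* Proc. 42nd ACM Symposium on Theory of Computing, 2010: 553–562.

[11] Yuyang ZHANG, Qihuang ZHANG. *Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts.* arXiv:2610.27265.

[12] D. BRAESS. *Nonlinear Approximation Theory.* Springer, Berlin, 1986.

[13] S. I. POHOZAEV. *Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$.* Soviet Math. Dokl., 1965, **6**: 1408–1411.

[14] S. KARLIN. *Total Positivity, Vol. I.* Stanford University Press, Stanford, 1968.
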